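# A shadow variable the selector can see: identification and its price without the exclusion restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

A shadow variable can identify an outcome that is missing not at random, provided it plays no part in the response mechanism. A lender who maximizes profit has reason to use any variable that predicts the outcome, and this exclusion restriction then fails. We show that the selector's optimality can take its place. Suppose that the variable is continuous, that given the outcome it is independent of the selector's private information, and that no monotone recoding of it would raise profit. Its score equations then remain valid among respondents once each respondent is weighted by the payoff. With a known payoff, positivity, a second covariate that leaves the measurement unchanged, and two completeness conditions, the outcome distribution is nonparametrically identified. Without the second covariate or completeness, the risk curve of a binary outcome is identified up to one constant. For a bounded outcome that equals the payoff and is measured linearly with Gaussian error, a ratio of weighted third cumulants yields the mean. Under nondegeneracy conditions the minimax squared error at small relevance $\rho$ has order $\min\{1,1/(n\rho^6)\}$, against $1/(n\rho^2)$ under exclusion. In smooth designs the estimator attains the exact local minimax constant as $\rho\to0$ with $n\rho^6\to\infty$.

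**Keywords:** Envelope theorem · Minimax risk · Missing not at random · Reject inference · Selective labels.

## 1 Introduction

Consider an outcome $Y$ that is recorded only for the units someone has chosen to accept, indicated by $R=1$. Repayment, for instance, is seen only for applicants who were granted a loan. If the choice drew on information that the analyst lacks, the outcome is missing not at random. The usual remedy is a *shadow variable* $Z$, which is related to $Y$ but independent of $R$ given $Y$ and the covariates (Tang et al., 2003; d'Haultfœuille, 2010; Wang et al., 2014; Miao and Tchetgen Tchetgen, 2016). Recent work has asked how little relevance is enough. Li et al. (2023) replace completeness by the existence of a representer, and Chen et al. (2026) obtain sharp bounds without either. Bücker (2026) lets the relevance $\rho$ tend to zero and finds a standard error of order $1/(\rho\sqrt n)$. In this work exclusion is either maintained or subjected to a sensitivity analysis.

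Bücker (2026, Proposition 9.1) also shows why exclusion is the harder requirement. When acceptance is driven by an optimized score, a characteristic that improves the score cannot be excluded. He finds no usable shadow variable in two credit data sets, directs the search towards what the scorer could not see, and ends by asking whether this obstacle is why reject inference has had no shadow-variable solution.

We show that a variable the selector does see can serve. A small change in $Z$ alters the decision only for applicants on the margin of acceptance, and these applicants account for the whole violation of exclusion. For an optimizing selector they break even on average. They therefore drop out of the moment conditions if respondents are weighted by their payoff.

We develop this observation in three steps.

First, suppose that $Z$ is continuous and is independent of the selector's private information given the outcome, and that the selector cannot gain by a monotone recoding of $Z$. Then a payoff-weighted score identity holds among respondents (Theorem 2.1). These assumptions cover both a selector who ignores $Z$, which is the classical model, and a fully Bayesian one. Under a monotone likelihood ratio condition, the identity is all that Bayesian optimality implies, apart from inequalities (Theorem 2.2).

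Second, the identity gives identification. Suppose the payoff is known and a second covariate leaves the law of $Z$ given $Y$ unchanged. Under positivity and completeness, the full distribution of an arbitrary outcome is then identified, although both variables enter the decision (Theorem 3.1). For a categorical outcome, a rank condition removes the need to know the payoff. For a binary outcome with known payoff, $Z$ alone determines the risk curve up to one constant (Proposition 3.1).

Third, we determine what it costs that the selector sees $Z$. Take a bounded outcome equal to the payoff, a linear Gaussian measurement and no second covariate. Over a nondegenerate class, the minimax squared error for the mean has order $\min\{1,1/(n\rho^6)\}$ (Theorem 4.1). The relevance needed for consistency thus rises from $n^{-1/2}$ to $n^{-1/6}$. In smooth designs a closed-form estimator attains the local minimax bound, constant included (Theorem 4.2).

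The ingredients have long histories. The identity combines the envelope theorem (Milgrom and Segal, 2002) with the integration by parts of Stein (1981) and Hyvärinen (2005). That marginal applicants break even is the premise of outcome tests for discrimination (Becker, 1993). The closest use of optimality known to us is by d'Haultfœuille and Maurel (2013). They differentiate in a continuous covariate to identify, without an exclusion restriction, the preferences in a separable Roy model whose covariate effects on earnings are known. Rambachan (2024) characterizes expected-utility maximization with private information and missing outcomes in order to test it, and Lu (2019) identifies beliefs and utilities from stochastic choice.

Work on recovering the missing outcomes themselves has used other devices. Random assignment to several decision makers (Lakkaraju et al., 2017) gives bounds, and gives a point under a further homogeneity assumption (Chen et al., 2025). Wu and Xin (2024) invert a selection function that is specified up to finitely many parameters. Here there need be no instrument, and the selection function is not parametrized.

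Section 2 proves the identity, Section 3 treats identification and Section 4 the price. The longer proofs are in Appendix A.

## 2 Model and a payoff-weighted identity

### 2.1 The selector and the measurement

We observe $(X,Z,R)$, and $Y$ when $R=1$. The selector observes $X$, $Z$ and private information $W$, which includes any randomization. Both $Y$ and $W$ take values in Polish spaces, and their joint law is arbitrary. The variable $Z$ takes values in an open interval $I$.

This section is conditional on $X=x$, which we suppress. The decision is $R=r(Z,W)\in\{0,1\}$. Acceptance pays $u(Y)$, with $E|u(Y)|<\infty$, and rejection pays zero.

**Condition 2.1 (Measurement).** $Z\perp\!\!\!\perp W\mid Y$. Given $Y=y$, $Z$ has a positive density $k(z\mid y)$ on $I$ that is continuously differentiable in $z$. For every compact $I_0\subset I$,
$$E\Big[\{1+|u(Y)|\}\sup_{z\in I_0}\{k(z\mid Y)+|\partial_zk(z\mid Y)|\}\Big]<\infty .$$

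Write $S(y,z)=\partial_z\log k(z\mid y)$ for the score of the measurement. By Condition 2.1 the response probability is
$$\pi(y,z)=\operatorname{pr}(R=1\mid Y=y,Z=z)=E\{r(z,W)\mid Y=y\}.$$
A *recoding* is a smooth increasing bijection of $I$ that is the identity outside a compact set.

**Condition 2.2 (No profitable recoding).** For every recoding $T$,
$$E[u(Y)\,r\{T(Z),W\}]\le E\{u(Y)\,r(Z,W)\}.$$

If exclusion holds, we may take $W=R$. The independence in Condition 2.1 is then exclusion itself, and Condition 2.2 holds for every payoff. At the other extreme, Condition 2.2 holds for a *Bayes selector*, who maximizes expected payoff over all measurable rules. It also holds for a selector who maximizes expected payoff over any class closed under recoding, such as trees with free split points or additive scorecards with an arbitrary monotone term in $Z$.

### 2.2 The identity

**Theorem 2.1 (Payoff weighting removes the selection).** *Under Conditions 2.1 and 2.2, for every $g\in C_c^\infty(I)$,*
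$$E\big[R\,u(Y)\{g'(Z)+g(Z)S(Y,Z)\}\big]=0. \tag{1}$$
*Equivalently, the profit density $\Psi(z)=E\{u(Y)\pi(Y,z)k(z\mid Y)\}$ has weak derivative*
$$\Psi'(z)=E\{u(Y)\pi(Y,z)k(z\mid Y)S(Y,z)\}. \tag{2}$$

*Proof.* For small $|t|$ the map $v\mapsto v+tg(v)$ is a recoding, and so is its inverse $T_t$. Let $\Gamma(t)=E[u(Y)r\{T_t(Z),W\}]$. Condition 2.1 and the substitution $z=v+tg(v)$ give
$$\Gamma(t)=E\Big[u(Y)\int_I\pi(Y,v)\,k\{v+tg(v)\mid Y\}\{1+tg'(v)\}\,dv\Big].$$
The integrand depends on $t$ only for $v$ in a compact set, so dominated convergence yields
$$\Gamma'(0)=E\Big[u(Y)\int_I\pi(Y,v)\,\partial_v\{g(v)k(v\mid Y)\}\,dv\Big]. \tag{3}$$
This is the left side of (1). It vanishes because $\Gamma$ is maximal at $t=0$. Its vanishing for every $g$ is the definition of (2). ∎

In the whole population, $g'+gS$ has mean zero given $Y$. Under exclusion this survives among respondents with any weight that depends on $Y$. Theorem 2.1 says that one such weight survives optimal selection as well. No smoothness of the rule is needed, and no inverse probability is formed.

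The identity is also stable. If no recoding gains more than $\epsilon$, and $\Gamma$ is defined with $|\Gamma''|\le M$ for $|t|\le(2\epsilon/M)^{1/2}$, then Taylor's theorem bounds the left side of (1) by $(2M\epsilon)^{1/2}$ in absolute value.

### 2.3 What else optimality implies

Call the measurement *aligned* with the payoff if there is a continuous function $e$ such that, almost surely,
$$u(Y)\{S(Y,z)-e(z)\}>0\quad\text{for all }z\in I. \tag{4}$$
This holds if $S$ is strictly increasing in a real outcome and $u$ changes sign from negative to positive at a point of probability zero. Under alignment, Bayes rules are monotone, as in Karlin and Rubin (1956). We can then use the acceptance threshold as the signal, a standard device in revealed-preference arguments (Caplin and Martin, 2015; Bergemann and Morris, 2016).

**Theorem 2.2 (The empirical content of optimality).** *Fix a law of $(Y,Z)$ that satisfies (4) and the requirements on $k$ in Condition 2.1. A measurable function $\pi$ with values in $[0,1]$ is the response probability of a Bayes selector, for some $W$ with $Z\perp\!\!\!\perp W\mid Y$, if and only if it has a version such that:*

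*(a) $\pi(y,\cdot)$ is nondecreasing and right-continuous;*

*(b) the right side of (3) vanishes for every $g\in C_c^\infty(I)$;*

*(c) with $\pi_-(y)$ and $\pi_+(y)$ the limits of $\pi(y,\cdot)$ at the lower and upper ends of $I$,*
$$E\{u(Y)k(z\mid Y)\pi_-(Y)\}\ \ge\ 0\ \ge\ E[u(Y)k(z\mid Y)\{1-\pi_+(Y)\}]\quad\text{for all }z\in I.$$

*Proof.* For any admissible $W$ put
$$U_w(z)=\exp\Big(-\int^z e\Big)\,E\{u(Y)k(z\mid Y)\mid W=w\}.$$
For almost every $w$ this function is continuous and, by (4), strictly increasing. It has the sign of the posterior expected payoff. A rule is therefore Bayes exactly when it equals $1\{z\ge\tau(w)\}$ almost everywhere, where $\tau(w)=\inf\{z\in I:U_w(z)\ge0\}$ and $\tau(w)=\sup I$ if that set is empty.

For a Bayes selector, $\pi(y,z)=\operatorname{pr}(\tau\le z\mid Y=y)$, which gives (a). Theorem 2.1 gives (b). Integrating $U_W(z)$ over the events $\{\tau=\inf I\}$ and $\{\tau=\sup I\}$ gives (c).

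Conversely, assume (a)–(c). Given $Y$, draw $W\in[\inf I,\sup I]$ with distribution function $\pi(Y,\cdot)$, independently of $Z$, and accept when $Z\ge W$. This rule has response probability $\pi$. By Fubini's theorem, (b) reads
$$E\{u(Y)g(W)k(W\mid Y)1(W\in I)\}=0\quad\text{for all }g.$$
Hence $U_W(W)=0$ almost surely on $\{W\in I\}$, so that $\tau(W)=W$ there. By (c), the same holds at the two end points. The rule is therefore Bayes. ∎

In particular, an aligned measurement satisfies exclusion under a Bayes selector only if, almost surely, no value of it would change the decision. Bücker's incompatibility thus persists when the selector has private information.

## 3 Identification without exclusion

### 3.1 A general outcome and a second covariate

Equation (2) is one linear equation for the unknown function $S(\cdot,z)$, with observable coefficients. Further equations come from any covariate that changes the accepted population, or the payoff, and leaves the measurement unchanged.

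Let $C$ be such a component of $X$, the other components being still suppressed. It may be a loan size, a branch or another characteristic. Its dependence on $(Y,W)$ is unrestricted, so it need not be an instrument.

Let $\mathcal M$ be the set of laws for which:

- Conditions 2.1 and 2.2 hold given $C=c$, for almost every $c$, with a known payoff $u(y,c)$;
- $k(z\mid y)$ does not depend on $c$;
- $\operatorname{pr}(R=1\mid Y)>0$ almost surely.

For almost every $(z,c)$, the observed law determines the measure
$$m_{z,c}(dy)=k(z\mid y)\,\pi(y,z,c)\operatorname{pr}(Y\in dy\mid C=c).$$

**Condition 3.1 (Completeness in the second covariate).** For almost every $z$ the following holds. If $\int u(y,c)\,d(y)\,m_{z,c}(dy)$ converges absolutely and vanishes for almost every $c$, then $d(Y)=0$ almost surely among respondents.

This condition concerns the observed law only. For categorical $Y$ and $C$ it says that the matrix with entries $u(y,c)\operatorname{pr}(R=1,Y=y\mid Z=z,C=c)$, with rows indexed by $c$, has full column rank.

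**Theorem 3.1 (Nonparametric identification).** *Let a law in $\mathcal M$ satisfy Condition 3.1.*

*(i) The density $k$ is identified within $\mathcal M$. So is $E\{\psi(Y)\}$ whenever $\psi(Y)=E\{\delta(Z)\mid Y\}$ for some integrable $\delta(Z)$.*

*(ii) Suppose also that $E\{d(Y)\mid Z\}=0$ implies $d(Y)=0$ for integrable $d(Y)$. Then the joint law of $(C,Y,Z,R)$ is identified within $\mathcal M$.*

*Proof.* Take a second law in $\mathcal M$ with the same observed distribution, and mark its components with tildes. By positivity, both laws of $Y$ have the same null sets as the law of $Y$ among respondents.

The two models have the same profit density $\int u(y,c)\,m_{z,c}(dy)$, and hence the same weak derivative in $z$. By (2),
$$\int u(y,c)\{S(y,z)-\tilde S(y,z)\}\,m_{z,c}(dy)=0$$
for almost every $(z,c)$. The integral converges absolutely by Condition 2.1. Condition 3.1 and Fubini's theorem give $S=\tilde S$ almost everywhere. For almost every $y$, the ratio $k(z\mid y)/\tilde k(z\mid y)$ is therefore constant in $z$. It equals one because both densities integrate to one. Then $E\{\psi(Y)\}=E\{\delta(Z)\}$ under both laws, which proves (i).

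For (ii), fix a measurable set $A$. The signed measure
$$\operatorname{pr}(Y\in dy,\,C\in A)-\widetilde{\operatorname{pr}}(Y\in dy,\,C\in A)$$
has an integrable density $d$ with respect to the law of $Y$. The two models share $k$ and the law of $(Z,C)$, so $E\{d(Y)\mid Z\}=0$ and $d=0$. The law of $(C,Y,Z)$ is thus identified, and $m_{z,c}$ then determines $\pi$. ∎

The hypotheses in (i) and (ii) are those of the classical theory: a representer (Li et al., 2023) or completeness. Exclusion has been replaced by Condition 2.2 and the second covariate. Unlike the measurement-error argument of Hu and Schennach (2008), this one does not need three conditionally independent measurements. The third observable here is the selected outcome, and it depends on both of the others.

Condition 3.1 can hold for a continuous outcome with no further restriction on $k$. Let $Y\in[-1,1]$ take both signs and have no atom at zero, and let $u(y)=y$. Given $(Y,Z)$, let $C$ and $W$ be independent $N(Y,1)$. A Bayes selector accepts when $C+W\ge w_0(Z)$ for some function $w_0$, so $\pi=\Phi\{y+c-w_0(z)\}$, with $\Phi$ the standard normal distribution function.

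For $d$ as in the condition, put $\lambda(dy)=y\,d(y)k(z\mid y)e^{-y^2/2}\operatorname{pr}(Y\in dy)$. Then
$$\int e^{cy}\lambda(dy)=\int e^{cy}[1-\Phi\{y+c-w_0(z)\}]\,\lambda(dy)=O(e^{-c^2/3})\qquad(c\to\infty).$$
Multiplied by $e^{2c}$, the left side is an entire function of exponential type that is bounded on the left half-plane and tends to zero along the positive axis. By the Phragmén–Lindelöf and Liouville theorems it vanishes. Hence $\lambda=0$ and $d=0$.

### 3.2 An unknown payoff

**Corollary 3.1 (The payoff is identified too).** *Let $Y$ take $K$ values and let $C$ be categorical. Modify $\mathcal M$ so that the payoff is an unknown nonzero vector $u(y)$, common to all $c$. Suppose the observed densities $m_y(z,c)=m_{z,c}(\{y\})$ are continuously differentiable in $z$ near some $z_0$. Suppose also that the matrix with rows*
$$\big(\partial_zm_1,\dots,\partial_zm_K,\ m_1,\dots,m_K\big)(z_0,c)$$
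*has rank $2K-1$. Then $u$ is identified up to a nonzero factor, and Theorem 3.1 continues to hold.*

*Proof.* By continuity, (2) holds at $z_0$. It says that the vector with components $u(y)$ and $-u(y)S(y,z_0)$ lies in the null space of the matrix, which is one-dimensional. The proof of Theorem 3.1 is unaffected by a nonzero factor in $u$. ∎

As an example, take a Bayes selector with $Y\in\{0,1\}$, $u(1)>0>u(0)$, $W\mid Y\sim N(Y,1)$ and $S(1,z_0)\ne S(0,z_0)$. The rank equals that of the vectors $\{1,\varrho(w_c),\varrho(w_c-1)\}$, where $\varrho$ is Mills' ratio and $w_c$ is the acceptance threshold in stratum $c$. These three functions of $w_c$ are analytic and linearly independent, so three strata with generic base rates suffice.

### 3.3 A binary outcome without a second covariate

In reject inference the outcome is binary, and the single equation (2) already goes a long way. Let $u(1)=1$ and $u(0)=-\kappa$, with $\kappa>0$ known. Define the observable functions
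$$a(z)=\operatorname{pr}(R=1,Y=1\mid Z=z),\qquad b(z)=\operatorname{pr}(R=1,Y=0\mid Z=z),\qquad \Pi=a-\kappa b .$$
The target is $p(z)=\operatorname{pr}(Y=1\mid Z=z)$, or equivalently $\ell=\operatorname{logit}p$.

**Proposition 3.1 (One constant remains).** *Suppose $a,b>0$ almost everywhere. Let $\ell$ and $\tilde\ell$ belong to two laws that satisfy Conditions 2.1 and 2.2 and have the same observed distribution.*

*(i) If $\ell$ and $\tilde\ell$ agree at one point, they agree on $I$. Hence either a single value $p(z_0)$ or the overall rate $\operatorname{pr}(Y=1)$ determines the whole curve.*

*(ii) If $\Pi$ is nonnegative and nondecreasing, then for every $z$*
$$|\ell(z)-\tilde\ell(z)|\le\operatorname*{ess\,inf}_{v\ge z}\ \log\Big\{1+\frac{\operatorname{pr}(R=0\mid Z=v)}{a(v)\,b(v)}\Big\}. \tag{5}$$

*Proof.* Let $f_Z$ be the density of $Z$. Then $\Psi=f_Z\Pi$ and $S(y,z)=f_Z'/f_Z+(y-p)\ell'$. Thus (2) becomes
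$$\Pi'=\ell'\,(a-p\Pi),\qquad\text{where } a-p\Pi=(1-p)a+\kappa pb>0 .$$
The same equation holds for $\tilde\ell$. So $\Delta=\ell-\tilde\ell$ satisfies, almost everywhere,
$$\Delta'=\frac{\ell'\,\Pi\,(p-\tilde p)}{a-\tilde p\,\Pi}.$$
Now $a-\tilde p\Pi\ge\min(\tilde p,1-\tilde p)|\Pi|$ and $|p-\tilde p|\le|\Delta|$. Hence $|\Delta'|$ is locally bounded by a multiple of $|\Delta|$, and Grönwall's inequality shows that distinct curves never meet. They are therefore ordered and have different overall rates. This proves (i).

Under the hypothesis of (ii) we have $\ell'\ge0$, so $\Delta\Delta'\ge0$ and $|\Delta|$ is nondecreasing. For almost every $v$, both $p(v)$ and $\tilde p(v)$ lie in $[a(v),1-b(v)]$. The length of this interval on the logit scale is the logarithm in (5). ∎

The hypothesis of (ii) is observable. It holds for a Bayes selector whenever $p$ is nondecreasing, because $\Pi$ is then a supremum of nondecreasing functions of $p$, one of which is zero.

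The logarithm in (5) is the logit width of the worst-case interval of Manski (1989). A narrow interval among the best applicants therefore bounds the uncertainty about all worse applicants, including those who are almost never accepted.

## 4 The price of a visible shadow variable

### 4.1 A closed form

To follow the relevance as a parameter, we use a Gaussian version of the linear construction in Bücker (2026). There are no covariates, and
$$Z=\alpha+\beta Y+\sigma\nu,\qquad \nu\sim N(0,1)\text{ independent of }(Y,W),\qquad |Y|\le1,\qquad u(y)=y. \tag{6}$$
The outcome is thus measured from a known break-even point. The coefficients $(\alpha,\beta,\sigma)$ and the law of $(Y,W)$ are unknown, and the target is $\mu=E(Y)$. Condition 2.1 holds automatically.

Define the signed average $E_Q(\cdot)=E(RY\,\cdot)/E(RY)$, and put
$$y_Q=E_Q(Y),\quad z_Q=E_Q(Z),\quad D=E_Q\{(Z-z_Q)^3\},\quad B=E_Q\{(Y-y_Q)(Z-z_Q)^2\}.$$

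**Proposition 4.1 (The mean from weighted cumulants).** *Assume (6), Condition 2.2 and $E(RY)\ne0$. Then $z_Q=\alpha+\beta y_Q$ and $D=\beta B$. If $D\neq0$,*
$$\mu=y_Q+\{E(Z)-z_Q\}\,\frac BD . \tag{7}$$

*Proof.* Smooth truncation and dominated convergence extend (1) to polynomials $g$. It then reads
$$E_Q\{(Z-\alpha-\beta Y)g(Z)\}=\sigma^2E_Q\{g'(Z)\}.$$
The choices $g=1$ and $g(z)=(z-z_Q)^2$ give the two identities. Finally, $E(Z)-z_Q=\beta(\mu-y_Q)$. ∎

The ratio $D/B$ is the errors-in-variables slope of Geary (1942), computed here under payoff weights. Let $\hat\mu$ be the sample version of (7) from $n$ independent observations, truncated to $[-1,1]$ and set to zero when undefined. It has no tuning parameter.

### 4.2 The minimax rate

For $\epsilon>0$, let $\mathcal P(\rho)$ consist of the laws that satisfy (6), Condition 2.2 and
$$|\alpha|\le1,\qquad \tfrac12\le\sigma\le2,\qquad \rho/2\le\beta\le2\rho,\qquad E(RY)\ge\epsilon,\qquad |D|\ge\epsilon\rho^3 .$$
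The last inequality plays the role of a rank condition. Lemma A.2 shows that $\rho^3$ is the actual order of $D$ in the smooth designs defined below. Let $\mathcal P_{\rm B}(\rho)$ be the subclass in which the selector is Bayes.

**Theorem 4.1 (The price).** *Fix $\epsilon\in(0,1/20]$. There are constants $c_1,c_2,\rho_0>0$ such that, for all $n\ge1$ and $0<\rho\le\rho_0$,*
$$c_1\min\Big(1,\frac1{n\rho^6}\Big)\le\inf_{\tilde\mu}\sup_{\mathcal P_{\rm B}(\rho)}E(\tilde\mu-\mu)^2\le\sup_{\mathcal P(\rho)}E(\hat\mu-\mu)^2\le c_2\min\Big(1,\frac1{n\rho^6}\Big),$$
*where the infimum is over all estimators.*

The proof is in Appendix A. Uniformly consistent estimation over these classes is possible exactly when $n^{1/6}\rho\to\infty$. When exclusion is known to hold, regression among respondents estimates $\beta$, and the corresponding requirement is $n^{1/2}\rho\to\infty$ (Bücker, 2026, Section 5).

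A second covariate can restore the classical rate. Suppose two strata share $(\alpha,\beta)$, have probabilities and profits bounded away from zero, and have well-separated values of $y_Q$. Then the equations $z_Q=\alpha+\beta y_Q$ give $\beta$ with error $O_p(n^{-1/2})$, and the argument of Lemma A.1 gives squared error $O\{1/(n\rho^2)\}$ for $\mu$.

The exponent $1/6$ is also familiar from parametric Gaussian selection models with singular information (Rotnitzky et al., 2000); see Song (2026) for recent minimax work on such models. There the small quantity is the dependence of selection on the outcome. Here that dependence is strong and nonparametric, and the small quantity is the relevance of $Z$.

### 4.3 The exact constant

When $Z=\rho Y+\nu$, observing $Z=z$ tilts the law of $Y$ by $e^{sy}$, with $s=\rho z$. To let $\rho$ tend to zero with the selector's information held fixed, we specify the response probability as a function $\varpi(y,s)$ of this tilt. Write $E_0$ for integration over $y$ with respect to a law $P_0$, and put $\mu_0=E_0(y)$.

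**Condition 4.1 (Regular design).** The law $P_0$ on $[-1,1]$ has at least four support points and no atom at zero. For some $L>0$, on $|s|\le L$, the function $\varpi(y,s)$ has four uniformly bounded derivatives in $s$, and $\varpi$, $1-\varpi$ and $\partial_s\varpi$ are bounded below by a positive constant. On the same interval,
$$E_0(ye^{sy}\partial_s\varpi)=0,\qquad F(s):=E_0(ye^{sy}\varpi)>0>E_0\{ye^{sy}(1-\varpi)\}. \tag{8}$$
Finally, $f_3\neq0$, where $f_j=(\log F)^{(j)}(0)$.

Display (8) says that marginal applicants break even, accepted ones are profitable and rejected ones are not. It implies $F'(s)=E_0(y^2e^{sy}\varpi)$. The Cauchy–Schwarz inequality and the last part of (8) then give
$$f_1\ge F(0)>\max(\mu_0,0).$$

**Theorem 4.2 (Efficiency as relevance vanishes).** *For every regular design there is a family $P_{\rho,\theta}$ of laws of the form (6), with Bayes selectors and defined for small $\rho>0$ and $|\theta|$, with the following properties. Under $P_{\rho,0}$ we have $Z=\rho Y+\nu$, the law of $Y$ is proportional to $e^{\rho^2y^2/2}P_0(dy)$, and $\pi(y,z)=\varpi(y,\rho z)$ for $|\rho z|<L$.*

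*Let $\rho=\rho_n\to0$ with $n\rho^6\to\infty$, and put*
$$\Theta_n(M)=\{\theta:|\theta|\le M(n\rho^6)^{-1/2}\},\qquad V=\frac{6f_1(f_1-\mu_0)^2}{F(0)\,f_3^2}.$$
*Then, for every $M$,*
$$\lim_{n\to\infty}\ \sup_{\theta\in\Theta_n(M)}n\rho^6E_{\rho,\theta}(\hat\mu-\mu)^2=V,$$
*and*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\mu}\sup_{\theta\in\Theta_n(M)}n\rho^6E_{\rho,\theta}(\tilde\mu-\mu)^2=V .$$

The construction in Appendix A explains the third power of $\rho$. Multiply the slope by $1+\theta$ and replace $\varpi$ by $\varpi F^\theta e^{-\theta sy}$. Marginal applicants still break even, and the density of respondents is multiplied by $F(\rho z)^\theta$. The linear and quadratic terms of $\log F$ can be absorbed into $\alpha$ and $\sigma$. The first term that the data can detect is the cubic one.

For an example, let $P_0$ be uniform on $[-1,1]$, let $L$ be small, and put
$$\varpi(y,s)=\frac12+\frac y4+\frac14\int_0^se^{-vy}\,dv. \tag{9}$$
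The first part of (8) reduces to $E_0(y)=0$. The values of $F,F',F'',F'''$ at zero are $1/12$, $1/6$, $2/15$ and $1/10$. Thus $f_1=2$ and $f_3=38/5$, and the design is regular.

The example also shows the cost of wrongly assuming exclusion. Under $P_{\rho,0}$ the mean is zero. As $\rho\to0$, the density of $Y$ among respondents tends to $(2+y)/4$, and
$$E(Z\mid Y=y,R=1)=\rho\{y+(2+y)^{-1}\}+O(\rho^2).$$
To first order, the respondents' regression of $Z$ on $Y$ has slope $8\rho/11$ and passes through $(1/6,\,2\rho/3)$. The classical linear shadow-variable estimator inverts this regression at $E(Z)=0$. Its probability limit therefore tends to $-3/4$, whereas that of the complete-case mean tends to $1/6$. The violation of exclusion vanishes with $\rho$, but the bias it causes does not.

## 5 Discussion

Optimal selection rules out exclusion and supplies another restriction in its place. Under Conditions 2.1 and 2.2 the analyst need not find a characteristic that the lender overlooked. A continuous characteristic that the lender used well gives valid moment conditions, and the same conditions remain valid if the lender ignored it. We have not shown how to locate the component invisible to the scorer, which is the form in which Bücker (2026) poses his question. Under our conditions that step is unnecessary.

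The assumptions are substantive. The independence in Condition 2.1 fails if $Z$ and the private information share an error, and it must be argued from the application, as exclusion must. Condition 2.2 can fail for a misspecified scorecard that is not tuned for profit. Apart from Corollary 3.1, the payoff must be known. For a discrete $Z$ the differentiation in Theorem 2.1 is unavailable, and comparing rules yields only inequalities. The results of Section 3 concern identification alone, and those of Section 4 are confined to model (6).

Theorem 4.1 has a practical reading. With a single weak measurement, halving the relevance requires sixty-four times as many observations, where exclusion would require four times as many. A second covariate is therefore worth a great deal. Two questions remain open: the optimal rate of estimation in the nonparametric model of Theorem 3.1, and the additional price of an unknown break-even point in model (6).

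## References

Becker, G. S. (1993). Nobel lecture: the economic way of looking at behavior. *Journal of Political Economy* 101, 385–409.

Bergemann, D. and Morris, S. (2016). Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics* 11, 487–522.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Caplin, A. and Martin, D. (2015). A testable theory of imperfect perception. *Economic Journal* 125, 184–202.

Chen, H., Simchi-Levi, D. and Xiong, R. (2026). AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061.

Chen, J., Li, Z. and Mao, X. (2025). Learning with selectively labeled data from multiple decision-makers. *International Conference on Machine Learning*. arXiv:2306.07566.

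d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

d'Haultfœuille, X. and Maurel, A. (2013). Inference on an extended Roy model, with an application to schooling decisions in France. *Journal of Econometrics* 174, 95–106.

Geary, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* 47, 63–76.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 195–216.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6, 695–709.

Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27, 272–299.

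Lakkaraju, H., Kleinberg, J., Leskovec, J., Ludwig, J. and Mullainathan, S. (2017). The selective labels problem: evaluating algorithmic predictions in the presence of unobservables. *Proceedings of KDD*, 275–284.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society B* 85, 913–935.

Lu, J. (2019). Bayesian identification: a theory for state-dependent utilities. *American Economic Review* 109, 3192–3228.

Manski, C. F. (1989). Anatomy of the selection problem. *Journal of Human Resources* 24, 343–360.

Miao, W. and Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika* 103, 475–482.

Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70, 583–601.

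Rambachan, A. (2024). Identifying prediction mistakes in observational data. *Quarterly Journal of Economics* 139, 1665–1711.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90, 747–764.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* 24, 1097–1116.

Wu, F. and Xin, Y. (2024). Estimating nonseparable selection models: a functional contraction approach. arXiv:2411.01799.

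## A Proofs

### A.1 The error of the estimator

Let $\eta$ be the largest absolute error among the sample means of $Z$ and of $RY^iZ^j$, for $i\in\{1,2\}$ and $0\le j\le3$. These variables have uniformly bounded fourth moments, so $E(\eta^4)=O(n^{-2})$.

**Lemma A.1 (Linearization).** *Uniformly over $\mathcal P(\rho)$ and $\rho\le1$, with constants depending only on $\epsilon$,*
$$|\hat\mu-\mu|=O\{\min(1,\eta/\rho^3)\}.$$
*When $\eta/\rho^3$ is below a sufficiently small constant, the error before truncation is*
$$(y_Q-\mu)\,\frac{\hat D-D}{D}+O\Big(\frac{\eta}{\rho^2}+\frac{\eta^2}{\rho^6}\Big). \tag{10}$$

*Proof.* The quantities $y_Q$, $z_Q$, $B$ and $D$ are rational functions of bounded moments, and their denominators are powers of $E(RY)\ge\epsilon$. For $\eta\le\epsilon/2$, each is therefore estimated with error $O(\eta)$. Since $D=\beta B$, the untruncated estimator equals
$$\hat y_Q+\frac{\bar Z-\hat z_Q}{\beta}\cdot\frac{\hat B}{B}\cdot\frac{D}{\hat D}.$$
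We have $|D|\ge\epsilon\rho^3$ and $|B|\ge\epsilon\rho^2/2$. For small $\eta/\rho^3$ the three factors are, in order,
$$\mu-y_Q+O(\eta/\rho),\qquad 1+O(\eta/\rho^2),\qquad 1-(\hat D-D)/D+O(\eta^2/\rho^6).$$
As $|y_Q|\le1/\epsilon$, this gives (10), which is $O(\eta/\rho^3)$. Truncation cannot increase the error and bounds it by $2$. This gives the first claim. ∎

### A.2 The least favorable family

Write $\varphi$ for the standard normal density and $H(z)=z^3-3z$. Then $\int H\varphi=0$ and $\int H^2\varphi=6$.

**Lemma A.2 (A family that moves the mean).** *For every regular design there are $\theta_0\in(0,1/4]$, $\rho_0>0$ and laws $P_{\rho,\theta}$ of the form (6) with Bayes selectors, with $P_{\rho,0}$ as in Theorem 4.2, such that uniformly in $|\theta|\le\theta_0$ and $0<\rho\le\rho_0$:*

*(i) $\alpha=O(\rho)$, $\sigma=1+O(\rho^2)$ and $\beta=(1+\theta)\rho\sigma^2$;*

*(ii) $\partial_\theta\mu=(f_1-\mu_0)/(1+\theta)^2+O(\rho^2)$;*

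*(iii) for each fixed polynomial $w$ and $i\in\{1,2\}$,*
$$E\{RY^iw(Z)\}=E_0\{y^i\varpi(y,0)\}\int w\varphi+O(\rho);$$

*(iv) $D=(1+\theta)f_3\rho^3+O(\rho^4)$;*

*(v) the Fisher information for $\theta$ in one observation is*
$$\mathcal I(\theta)=\rho^6\Big\{\frac{F(0)f_3^2}{6f_1}+O(\rho)\Big\}.$$

*Proof.* Constants depend only on the design, and $\theta_0$ and $\rho_0$ are reduced as needed. Put
$$s=\rho z,\qquad \omega=|s|+\rho,\qquad q(s)=s^3-3\rho^2s=\rho^3H(z),$$
$$\gamma=\frac{f_3}{6f_1},\qquad a_\rho=f_1(1+3\gamma\rho^2).$$

*Step 1: the law of $(Y,Z)$.* Define
$$G_\theta(y,s)=v_\theta(y)\exp\{(1+\theta)sy-\theta(a_\rho s+f_2s^2/2)\},$$
where $v_\theta$ is the polynomial in $y$, of degree at most three, for which
$$E_0\{G_\theta(y,s)\}=E_0(e^{sy})+\theta\gamma F(0)q(s)+O(s^4)\qquad(s\to0). \tag{11}$$
Equation (11) prescribes $E_0(y^jv_\theta)$, for $0\le j\le3$, as smooth functions of $(\theta,\rho^2)$. The Gram matrix of $1,y,y^2,y^3$ under $P_0$ is nonsingular, because $P_0$ has at least four support points. So $v_\theta$ exists, is smooth in $(\theta,\rho^2)$ and equals $1+O(\theta)$. In particular it is positive.

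The remainder in (11) is smooth and vanishes to third order at $s=0$ for every $\theta$. Its $\theta$-derivative is therefore also $O(s^4)$ on $|s|\le L$.

Give $(Y,Z)$ the density $\varphi(z)G_\theta(y,\rho z)/N_\theta$ with respect to $P_0\otimes dz$, where $N_\theta=1+O(\rho)$ is the normalizing constant. Given $Y=y$, $Z$ is normal with variance $\sigma^2=(1+\theta f_2\rho^2)^{-1}$ and mean $\sigma^2\rho\{(1+\theta)y-\theta a_\rho\}$. This proves (i).

The $P_0$-density of $Y$ is proportional to
$$v_\theta(y)\exp[\sigma^2\rho^2\{(1+\theta)y-\theta a_\rho\}^2/2],$$
so $\mu$ is smooth in $(\theta,\rho^2)$. At $\rho=0$, the constant and linear terms of (11) give $E_0(v_\theta)=1$ and $\mu=(\mu_0+\theta f_1)/(1+\theta)$. This proves (ii).

*Step 2: the response probability for $|s|\le L$.* Put
$$\tilde A=e^{sy}\varpi(y,s)\,e^{\theta\gamma yq(s)},\qquad A_\theta=\tilde A\,e^{\xi_\theta(s)},\qquad \varpi_\theta=A_\theta/G_\theta .$$
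Here $\xi_\theta(0)=0$ and
$$\xi_\theta'=\theta(1-\gamma q')\frac{E_0(y^2\tilde A)}{E_0(y\tilde A)}-\theta(a_\rho+f_2s)-\frac{E_0(y\tilde A\,\partial_s\log\varpi)}{E_0(y\tilde A)}. \tag{12}$$
The denominators are bounded away from zero for small $\theta$. Since
$$\partial_s\log\varpi_\theta=\partial_s\log\varpi-\theta y(1-\gamma q')+\theta(a_\rho+f_2s)+\xi_\theta',$$
equation (12) is exactly the break-even condition
$$E_0(y\,G_\theta\,\partial_s\varpi_\theta)=0. \tag{13}$$

The two ratios in (12) depend on $\theta$ only through $\theta\gamma q(s)$, with bounded derivatives in that argument, and $q=O(\omega^3)$. By (8), at $\theta=0$ they equal $F'/F$ and $0$. Hence $\xi_0=0$ and
$$\partial_\theta\xi_\theta'=(1-3\gamma s^2+3\gamma\rho^2)(f_1+f_2s+f_3s^2/2)-a_\rho-f_2s+O(\omega^3).$$
The choices of $\gamma$ and $a_\rho$ cancel all terms of degree at most two in $(s,\rho)$. So $\partial_\theta\xi'_\theta=O(\omega^3)$, and integration in $s$ gives
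$$\partial_\theta\log A_\theta=\gamma yq(s)+O(\omega^4). \tag{14}$$

Moreover, $\varpi_\theta$ and $\partial_s\varpi_\theta$ differ from $\varpi$ and $\partial_s\varpi$ by $O(\theta)$, uniformly. For small $\theta_0$, therefore, $\varpi_\theta$ is increasing in $s$ and bounded away from $0$ and $1$. Also
$$E_0(yG_\theta\varpi_\theta)>0>E_0\{yG_\theta(1-\varpi_\theta)\},$$
with both quantities bounded away from zero.

*Step 3: extension to a Bayes selector.* Let $\varpi^\pm(y)$ and $G^\pm(y)$ be the values of $\varpi_\theta$ and $G_\theta$ at $s=\pm L$ from Step 2. Set
$$\varpi_\theta=\chi_-\,\varpi^-\,1(y>0)\quad(s<-L),\qquad 1-\varpi_\theta=\chi_+(1-\varpi^+)\,1(y<0)\quad(s\ge L),$$
where
$$\chi_-=\frac{E_0(yG^-\varpi^-)}{E_0\{yG^-\varpi^-1(y>0)\}},\qquad \chi_+=\frac{E_0\{yG^+(1-\varpi^+)\}}{E_0\{yG^+(1-\varpi^+)1(y<0)\}}.$$
By Step 2, both constants lie in $(0,1]$, are bounded away from zero and have bounded $\theta$-derivatives. The jumps $j^\pm(y)$ of $\varpi_\theta$ at $\pm L$ are nonnegative, and the choice of $\chi_\pm$ gives $E_0(yG^\pm j^\pm)=0$.

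We check the hypotheses of Theorem 2.2 for $\pi(y,z)=\varpi_\theta(y,\rho z)$. Alignment holds because $\beta>0$ and $Y\ne0$ almost surely. Property (a) holds by construction. Property (b) follows on integrating (3) by parts and using (13) and the two jump identities. Property (c) holds because $\pi_-$ vanishes for $y<0$ and $1-\pi_+$ vanishes for $y>0$. Thus $\pi$ is the response probability of a Bayes selector. This defines $P_{\rho,\theta}$, and $P_{\rho,0}$ has the stated form.

*Step 4: moments.* For all real $s$, write $A_\theta=G_\theta\varpi_\theta$ and $\bar A_\theta=E_0(G_\theta-A_\theta)$. The observed density is $\varphi(z)A_\theta(y,\rho z)/N_\theta$ for a respondent and $\varphi(z)\bar A_\theta(\rho z)/N_\theta$ for a nonrespondent. For some constant $c_3$,
$$A_\theta(y,s)=\varpi(y,0)+O(|s|e^{c_3s^2}),$$
which gives (iii).

Under $Q$, the density of $Z$ is proportional to $\varphi(z)E_0\{yA_\theta(y,\rho z)\}$. By (14) and $\gamma f_1=f_3/6$,
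$$E_0(yA_\theta)=F(0)\exp\Big\{\Big(f_1-\frac{\theta f_3\rho^2}2\Big)s+\frac{f_2s^2}2\Big\}\Big\{1+\frac{(1+\theta)f_3s^3}{6}\Big\}+O(\omega^4e^{c_3s^2})$$
for $|s|<L$. After enlarging $c_3$, this holds trivially for $|s|\ge L$ too. Up to errors $O(\rho^4)$ in its first three moments, the $Q$-law of $Z$ is thus a normal law with mean $O(\rho)$ and variance $1+O(\rho^2)$, reweighted by $1+(1+\theta)f_3\rho^3z^3/6$.

Reweighting $N(0,1)$ by $1+tz^3$ gives third cumulant $15t-9t+O(t^2)=6t+O(t^2)$. The perturbations of the mean and variance change this by $O(\rho t)$. This proves (iv).

*Step 5: information.* For $|s|<L$, equation (14) and $E_0(yA_\theta)=F(0)+O(\omega)$ give
$$\partial_\theta E_0(A_\theta)=\gamma F(0)q+O(\omega^4).$$
By (11), $\partial_\theta E_0(G_\theta)$ has the same expansion. Since $\bar A_\theta$ is bounded below on this interval, $\partial_\theta\log\bar A_\theta=O(\omega^4)$.

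For $|s|\ge L$, the support of the observed density does not depend on $\theta$. On that support, $\partial_\theta\log A_\theta$ and $\partial_\theta\log\bar A_\theta$ are $O(s^2)$, and both $s^2$ and $q$ are $O(\omega^4)$.

Everywhere, therefore, the score is the centered version of
$$\gamma\rho^3\,RYH(Z)+O\{\rho^4(1+Z^4)\}.$$
By (iii), its variance is $6\gamma^2\rho^6E_0\{y^2\varpi(y,0)\}+O(\rho^7)$. Since $E_0\{y^2\varpi(y,0)\}=F(0)f_1$, this is (v). ∎

### A.3 Proofs of Theorems 4.1 and 4.2

By parts (i), (iii) and (iv) of Lemma A.2, $P_{\rho,\theta}\in\mathcal P_{\rm B}(\rho)$ for small $\rho$ whenever $\epsilon<\min\{F(0),|f_3|/2\}$.

The observed densities have a common support and are continuously differentiable in $\theta$, with an integrable bound on the derivative. The van Trees inequality (Gill and Levit, 1995) therefore applies. For a smooth prior density $p_\delta$ on $[-\delta,\delta]\subset[-\theta_0,\theta_0]$ that vanishes at the end points, it states that every estimator satisfies
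$$\sup_{|\theta|\le\delta}E_{\rho,\theta}(\tilde\mu-\mu)^2\ \ge\ \frac{\big(\int\partial_\theta\mu\;p_\delta\big)^2}{n\int\mathcal I\,p_\delta+\int (p_\delta')^2/p_\delta}. \tag{15}$$
We use the squared-cosine prior, for which the last integral is $c_4/\delta^2$ with $c_4$ a numerical constant.

*Proof of Theorem 4.1.* The upper bound follows from Lemma A.1 and $E(\eta^2)=O(1/n)$. The middle inequality is immediate.

For the lower bound use design (9), for which $\min\{F(0),|f_3|/2\}=1/12>\epsilon$, and take $\delta=\theta_0$ in (15). By Lemma A.2(ii) the numerator is bounded away from zero. By Lemma A.2(v) the denominator is $O(n\rho^6+1)$. ∎

*Proof of Theorem 4.2.* Take any sequence $\theta_n\in\Theta_n(M)$, so that $\theta_n\to0$. Up to an error $O_p(1/n)$, $\hat D-D$ is the sample mean of the centered variable
$$\frac{RY}{E(RY)}\Big[(Z-z_Q)^3-D-3E_Q\{(Z-z_Q)^2\}(Z-z_Q)\Big].$$
Its fourth moment is bounded. By Lemma A.2(iii), $z_Q\to0$ and $E_Q\{(Z-z_Q)^2\}\to1$, and its variance tends to $6f_1/F(0)$. Lemma A.2 also gives $y_Q-\mu\to f_1-\mu_0$ and $D/\rho^3\to f_3$.

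Multiplied by $n^{1/2}\rho^3$, the remainder in (10) is $O_p\{\rho+(n\rho^6)^{-1/2}\}=o_p(1)$. Truncation is inactive with probability tending to one, because $|\mu_0|<1$. Lyapunov's central limit theorem now gives
$$n^{1/2}\rho^3(\hat\mu-\mu)\Rightarrow N(0,V).$$
The fourth moment of the left side is bounded by Lemma A.1, so its second moment converges to $V$. Since the sequence $\theta_n$ was arbitrary, the first limit in the theorem follows.

For the second, take $\delta=M(n\rho^6)^{-1/2}$ in (15). Multiplied by $n\rho^6$, the right side of (15) tends to
$$\frac{(f_1-\mu_0)^2}{F(0)f_3^2/(6f_1)+c_4/M^2},$$
which increases to $V$ as $M\to\infty$. The estimator $\hat\mu$ supplies the matching upper bound. ∎
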